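# The Worst-Case Gap in Uniform Accuracy between Distributed and Global Smoothing with $C^1$ Quadratic and Cubic Trivariate Splines

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The nonparametric distributed (NPD) estimator of Wang et al. (2025) fits splines on subregions and restores smoothness by a Euclidean projection of the stacked Bernstein coefficients. It is reported to converge as fast as the global spline estimator. This article determines the worst-case polynomial order of the uniform accuracy lost in that projection, for single-tetrahedron subregions, fixed buffers, and small nonrandom penalties. For $C^1$ quadratics and cubics and every $\kappa\in(0,1/2)$, we construct quasi-uniform partitions of the unit cube into $N$ tetrahedra, with a shape constant depending on $\kappa$. On these partitions the global estimator and the unadjusted local fits obey the usual uniform error bound, but the projection inflates the worst-case bias by at least $N^{1/2-\kappa}$. The range of exponents is sharp: on quasi-uniform partitions with full approximation order and a bounded least squares projector, the inflation is $O(N^{1/2-\kappa_0})$ for some $\kappa_0>0$. In particular, the supremum norm bound of Wang et al. (2025) needs an additional assumption.

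**KEYWORDS:** Distributed learning; Domain decomposition; Lebesgue constant; Lower bound; Trivariate spline smoothing

## 1. Introduction

Signals observed on large three-dimensional (3D) point clouds are often examined for local features, such as a small area of abnormal uptake in a brain scan. An estimator used in this way should be accurate at every location. When the computation is shared among many processors, it therefore matters whether combining their results preserves uniform accuracy.

Consider observations from the model

$$Y_i=m(\mathbf X_i)+\sigma(\mathbf X_i)\varepsilon_i,\qquad \mathbf X_i\in\Omega\subset\mathbb R^3,\quad i=1,\dots,n. \tag{1}$$

Li et al. (2024) estimate $m$ by a trivariate penalized spline over a triangulation (TPST). Wang et al. (2025) distribute this computation. Workers fit splines on buffered subregions, and a master processor projects the stacked coefficients onto the smoothness constraints. Their Theorem 2 states that the resulting NPD estimator retains the global rates, in both the $L_2$ and supremum norms, on quasi-uniform triangulations. Related bivariate methods appear in Lai and Schumaker (2009) and Yu, Wang, and Wang (2024).

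Uniform rates for global series estimators rest on two properties: good approximation, and boundedness of the least squares projector in the supremum norm (Huang 2003; Belloni et al. 2015; Chen and Christensen 2015). A stable local basis supplies the second property (von Golitschek and Schumaker 2002). In low degrees, however, spline spaces can lose approximation order (de Boor and Höllig 1983), lack star-supported bases (Alfeld and Schumaker 2000), or fail to interpolate at the vertices (Qiu 2026). Least squares projectors can also be unbounded on degenerating meshes (Oswald 2008). These examples concern the spline space or the global fit. To our knowledge, no earlier result shows that the NPD aggregation step can lose a rate that the global estimator attains.

In this article, we show that it can, and we find the largest possible polynomial order of the loss. We treat smoothness $r=1$ and degrees $d=2,3$, the choices in the simulation study of Wang et al. (2025). The cause is that the Euclidean norm of the coefficients gives every tetrahedron the same weight, whatever its volume. On a quasi-uniform mesh, this changes the norm by only a bounded factor. We construct a spline space in which that discrepancy compounds over about $\log N$ scales.

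Competition between decay and geometric grading is familiar from Crouzeix and Thomée (1987), and Tessera (2011) gives a related operator-theoretic example. Here the grading is carried by the spline space, while the mesh remains quasi-uniform.

Section 2 reviews the estimators. Section 3 states the upper and lower bounds, Section 4 constructs the triangulations, and Section 5 discusses the scope of the results. The proofs follow in the supplementary materials.

## 2. An Overview of Global and Distributed Spline Smoothing

### 2.1. Trivariate Splines Over Triangulation

Let $\triangle=\{T_1,\dots,T_N\}$ be a tetrahedral partition of a fixed bounded polyhedral domain $\Omega$, with longest edge $h$. Let $\mathcal P_d$ denote the polynomials of degree at most $d$, and let $\mathcal S=\mathcal S_d^r(\triangle)$ be the space of $C^r$ piecewise polynomials of degree $d$.

We identify a piecewise polynomial, continuous or not, with its stacked vector of Bernstein coefficients. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm of these vectors, and $\|\cdot\|_A$ uses only the tetrahedra in $A$. Function norms are written $\|\cdot\|_{L_q}$ and $\|\cdot\|_{\infty,A}$, with $A$ omitted for the whole domain. On any tetrahedron, the supremum norm is equivalent to the largest absolute coefficient, with constants depending only on $d$.

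### 2.2. Global and NPD Estimators

Let $\mathbf B$ be the design matrix of the Bernstein polynomials, and put $\mathbf G=\mathbf B^\top\mathbf B$. Let $\mathbf P$ be the block diagonal matrix of the integrated squared second derivative penalty. If the columns of $\mathbf Q_2$ form an orthonormal basis of $\mathcal S$, the global TPST estimator is

$$\widehat m^{\rm G}=\mathbf M_{\rm G}\mathbf B^\top\mathbf Y,\qquad \mathbf M_{\rm G}=\mathbf Q_2\{\mathbf Q_2^\top(\mathbf G+\lambda\mathbf P)\mathbf Q_2\}^{-1}\mathbf Q_2^\top. \tag{2}$$

Let $\omega_j$ consist of $T_j$ and $\ell$ layers of its neighbors. Worker $j$ computes the analogue of (2) on $\omega_j$, with penalty $\lambda_j$, and keeps the piece on $T_j$. Stacking these pieces gives the unadjusted estimator $\widehat m^{\rm D*}=\mathbf M\mathbf B^\top\mathbf Y$, where $\mathbf M$ collects the corresponding block rows of the local matrices. The NPD estimator is

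$$\widehat m^{\rm D}=\mathbf Q\,\widehat m^{\rm D*},\qquad \mathbf Q=\mathbf Q_2\mathbf Q_2^\top.$$

## 3. Asymptotic Limits of the NPD Estimator

Let $\mathcal M$ be the unit ball of $\mathcal W^{d+1,\infty}(\Omega)$, and put $\nu_n=\{\log n/(nh^3)\}^{1/2}$. We use the following assumptions.

- **(A1)** The pairs $(\mathbf X_i,\varepsilon_i)$ are iid, and the design density satisfies $0<c_f\le f\le C_f<\infty$.
- **(A2)** The errors have conditional mean zero and uniformly bounded conditional moments of order $2+\varsigma$, where $\varsigma>1/2$. The function $\sigma$ is continuous and bounded away from zero and infinity.
- **(A3)** The function $m$, which may depend on $n$, belongs to $\mathcal M$.
- **(A4)** Every tetrahedron has inradius at least $h/\pi$, for a constant $\pi$.
- **(A5)** $N\asymp n^\eta$ for some $0<\eta<\varsigma/(2+\varsigma)$.
- **(A6)** Each tetrahedron is a subregion, and the number $\ell\ge0$ of buffer layers is fixed.
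- **(A7)** The penalties are nonrandom and nonnegative, and their maximum is $o\{(n\log n)^{1/2}h^{11/2}\}$.

These are a special case of the assumptions of Wang et al. (2025), reading their relation $N=Cn^\eta$ as a statement of order. We also consider the two properties used in the global theory. Let $\Pi$ be the $L_2(f)$ projector onto $\mathcal S$.

- **(B1)** $\inf_{s\in\mathcal S}\|g-s\|_\infty\le C_0h^{d+1}$ for all $g\in\mathcal M$.
- **(B2)** $\|\Pi g\|_\infty\le C_0\|g\|_\infty$ for all bounded $g$.

The first theorem limits how much the smoothness adjustment can lose.

**Theorem 1.** *Let $d\ge1$ and $r\ge0$, and suppose that (A1)–(A7) and (B1) hold.*

*(i) We have $\|\widehat m^{\rm D*}-m\|_\infty=O_P(h^{d+1}+\nu_n)$ and, for $2\le q\le\infty$,*

$$\|\widehat m^{\rm D}-m\|_{L_q}=O_P\big(N^{1/2-1/q}h^{d+1}+\nu_n\big).$$

*(ii) If (B2) also holds, then $\|\widehat m^{\rm G}-m\|_\infty=O_P(h^{d+1}+\nu_n)$, and there is $\kappa_0=\kappa_0(d,\pi,c_f,C_f,C_0)>0$ such that*

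$$\|\widehat m^{\rm D}-m\|_\infty=O_P\big(N^{1/2-\kappa_0}h^{d+1}+\nu_n\big).$$

The bounds for $\widehat m^{\rm D*}$ and $\widehat m^{\rm G}$ are of the known type and are included for comparison. The main result is the matching lower bound for $\widehat m^{\rm D}$.

**Theorem 2.** *Let $\Omega=[0,1]^3$, $r=1$, and $d\in\{2,3\}$. Fix $c_f$, $C_f$, and $\kappa\in(0,1/2)$. There are triangulations $\triangle_L$, indexed by large powers $L$ of two, with $h\asymp1/L$, that satisfy (A4), (B1), and (B2) for every density in (A1). The constant $\pi$ depends on $\kappa$. If $L=L(n)$ and (A1), (A2), and (A5)–(A7) hold, then:*

*(i) There are $m_n\in\mathcal M$ such that, for $m=m_n$ and $2\le q\le\infty$, with probability tending to one,*

$$\|\widehat m^{\rm D}-m_n\|_{L_q}\ge N^{1/2-1/q-\kappa}h^{d+1}-C(h^{d+1}+\nu_n).$$

*(ii) There is a single $m\in\mathcal M$, independent of $n$, such that*

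$$\limsup_{n\to\infty}P\big(\|\widehat m^{\rm D}-m\|_\infty\ge N^{1/2-\kappa}h^{d+1}\big)\ge 1/2.$$

Thus, under (B1) and (B2), the uniform bias can be inflated by any power of $N$ below $1/2$, but not by $N^{1/2}$. Changing the mesh size within our family does not restore the rate of Stone (1982).

**Corollary 1.** *In the setting of Theorem 2, let the errors be standard normal and independent of the design, and put $\beta=(2d-1)/(4d+4)$. For every $\eta\in(0,1)$, with probability tending to one,*

$$\|\widehat m^{\rm D}-m_n\|_\infty\ge n^{-\beta-\kappa}.$$

*Conversely, under the assumptions of Theorem 1 with $\eta=3/(2d+2)$, the uniform error of $\widehat m^{\rm D}$ is $O_P(n^{-\beta}\sqrt{\log n})$.*

**Table 1.** Worst-case exponents $b$ in the uniform rate $n^{-b}$ for $r=1$, under (A1)–(A7), (B1), (B2), and normal errors, up to arbitrarily small powers of $n$.

| Estimator and mesh size | $d=2$ | $d=3$ |
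|---|---|---|
| Global, $h\asymp n^{-1/(2d+5)}$ | $1/3$ | $4/11$ |
| NPD, same $h$ | $1/6$ | $5/22$ |
| NPD, best $h$ | $1/4$ | $5/16$ |

**Remark 1.** With $h\asymp n^{-1/(2d+5)}$ and normal errors, Theorem 2(ii) contradicts equation (9) of Wang et al. (2025) as stated. That equation does hold in our setting under (B1) if $\mathcal S$ has a stable local basis, because $\mathbf Q$ is then bounded in the supremum norm by Lemma 3 below. Quasi-uniformity does not provide such a basis, even together with (B1) and (B2).

**Remark 2.** A different aggregation rule removes the loss. Let $\widetilde m\in\mathcal S$ minimize the largest absolute coefficient of $\widetilde m-\widehat m^{\rm D*}$, which is a linear program. Then $\|\widetilde m-\widehat m^{\rm D*}\|_\infty\le C\|s-\widehat m^{\rm D*}\|_\infty$ for every $s\in\mathcal S$. Under the assumptions of Theorem 1(i), it follows that $\|\widetilde m-m\|_\infty=O_P(h^{d+1}+\nu_n)$.

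## 4. Construction of the Triangulations

We work on $[0,L]^3$, with $L=2^p$, and rescale to the unit cube at the end. Throughout this section, $r=1$ and $d\in\{2,3\}$.

### 4.1. Macro-Element Spaces

Divide each cube of a cubic grid into the 48 tetrahedra of its barycentric subdivision. In each tetrahedron, mark the incenter and its orthogonal projections onto the faces and edges. The projections are relatively interior, since the face points are points of tangency and all faces are right triangles. Adjacent tetrahedra are mirror images. Hence each face point lies on the segment joining the adjacent incenters, and the marked points around any edge are coplanar.

These are the geometric hypotheses of the following published results; see also Lai and Schumaker (2007, chap. 18).

- For $d=3$, use the incenter and face points to split each tetrahedron into 12. The nodal data are the values and gradients at the vertices, and two normal derivatives at each edge midpoint (Worsey and Farin 1987).
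- For $d=2$, use all the marked points to split each tetrahedron into 24. The nodal data are the values and gradients at the vertices (Worsey and Piper 1988).

In both cases, arbitrary nodal data on a tetrahedron determine a unique $C^1$ spline of degree $d$ on its split, and these local interpolants join to form a $C^1$ function. In particular, there is a local nodal basis, and interpolation reproduces $\mathcal P_d$ on each cube.

Let $\mathcal K$ be the split partition for the grid $(\mathbb Z/3)^3$, and let $\mathcal U$ be its spline space on $[0,L]^3$. Let $\mathcal K'$ be the split partition for a translated grid of *fine cubes* of side $\delta$, where $1/\delta$ is a large integer. Choose the translation so that no edge of either partition lies in the plane of a face of the other. Almost every translation has this property.

### 4.2. A Chain of Rigid Sets

Put $a=\sqrt8$. Choose $t_0=0<t_1=1<t_2<\dots<t_{d+1}$ with $\prod_{i\ge2}t_i/(t_i-1)=a$. The divided difference at these points gives weights $c_i$ such that

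$$c_0=1,\qquad c_1=-a,\qquad \sum_{i=0}^{d+1}c_i\,g(t_i)=0\quad\text{for every polynomial } g \text{ with }\deg g\le d. \tag{3}$$

Fix a short segment $z(t)$, $|t|\le t_{d+1}$, affinely parameterized and parallel to $(1,1,1)$, in the interior of one tetrahedron of $\mathcal K$ within $[1/3,2/3]^3$. Write $z_j=z(0)$ for even $j$ and $z_j=z(1)$ for odd $j$.

Define

$$L_j=2^{-j}L,\qquad D_j=[0,L_j]^3,\qquad J=p-\lceil\log_2p\rceil,$$

so that $p\le L_J\le2p$. For $k\in\mathbb Z^3$, let $\square_k=k+[0,1]^3$. Let $I_j$ index the unit cells that tile $D_j\setminus D_{j+1}$.

For $0\le j\le J$, take a closed fine cube containing $z_j$ and translate it by every $k\in I_j\cup I_{j+1}$. Join the translates at neighboring lattice points by straight bars of fine cubes. Call the resulting connected set $B_j$, and let $\widetilde B_j$ be the union of the fine cubes that meet it.

Each point of $\widetilde B_j$ has at least two coordinates within $2\delta$, modulo one, of those of $z_j$. For small $\delta$, the sets $\widetilde B_j$ are therefore disjoint, and $\widetilde B_j$ lies in the interior of $D_j\setminus D_{j+2}$. Together they occupy volume $O(\delta^2)$ in each unit cell. Being disjoint regular neighborhoods of finite graphs, they do not separate the cube.

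Let $\mathcal V$ consist of the splines on $\mathcal K'$ that vanish outside $\bigcup_j\widetilde B_j$ and equal a single polynomial on each $B_j$. Our spline space will be $\mathcal U\oplus\mathcal V$.

### 4.3. Selection of the Triangulation

Let $\triangle^0$ be the barycentric subdivision of the overlay of $\mathcal K$ and $\mathcal K'$, restricted to $[0,L]^3$. Call a face of $\mathcal K'$ *passive* if its two tetrahedra lie in the same $B_j$, or if neither lies in any $\widetilde B_j$. We *erase* each interior face of $\triangle^0$ that lies neither in a face of $\mathcal K$ nor in a nonpassive face of $\mathcal K'$. Lemma 2 below performs this erasure. It gives a genuine tetrahedral partition whose splines are exactly the splines on $\triangle^0$ with no jump across the erased faces.

For $1\le j\le J$, $k\in I_j$, and $0\le i\le d+1$, define

$$x_{k,i}=\begin{cases}k+z(t_i),&j\text{ even},\\ k+z(1-t_i),&j\text{ odd}.\end{cases}$$

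Then $x_{k,0}\in B_j$ and $x_{k,1}\in B_{j-1}$. For small $\delta$, the remaining points lie outside all the sets $\widetilde B_{j'}$.

Finally, fix a large integer $w$. A *four-way split* joins an interior point of a tetrahedron to its vertices. Starting from a tetrahedron containing $x_{k,i}$, four such splits replace its vertices, one at a time, by points near $x_{k,i}$. This produces a tetrahedron contained in the ball of radius $1/w$ about $x_{k,i}$. Make $w$ further splits inside it, obtaining a cluster of $3w+1$ tetrahedra.

The result is $\triangle_L$. We make identical choices in cells with identical configurations, so only finitely many tetrahedra occur up to translation. Thus (A4) holds with $\pi$ depending on $w$, and $N\asymp L^3$. Every tetrahedron lies in one unit cell.

**Proposition 1.** *For $\delta$ sufficiently small, depending only on $d$, $c_f$, and $C_f$, and for large $L$, we have $\mathcal S_d^1(\triangle_L)=\mathcal U\oplus\mathcal V$. After rescaling, (B1) and (B2) hold.*

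**Proposition 2.** *Fix $\delta$ as in Proposition 1 and $\kappa\in(0,1/2)$. There are $w$ and $c_*>0$ such that the following holds for large $L$. There is a piecewise polynomial $g_L$, bounded uniformly in $L$, that vanishes on $[0,3L/4]^3$ and agrees with a spline elsewhere. Every piecewise polynomial $\gamma$ that vanishes on $[0,2L/3]^3$ and satisfies $\|\gamma-g_L\|\le c_*L^{3/2}$ has*

$$\|\mathbf Q\gamma\|_\infty\ge N^{(1-\kappa)/2}.$$

The spline space, and hence the global estimator, does not depend on $w$. Informally, the clusters and (3) push the Euclidean projection to make the amplitude on $B_j$ about $\sqrt8$ times the amplitude on $B_{j-1}$. The volume falls by a factor of 8 at each step, so every level has about the same cost, and the amplitude grows to nearly $8^{J/2}$.

## 5. Conclusions and Discussion

Under our assumptions and full approximation order, the smoothness adjustment preserves the order of the $L_2$ bias. For $C^1$ quadratics and cubics, this guarantee extends to no $L_q$ norm with $q>2$, even when the global estimator has the usual uniform accuracy. In the supremum norm, the worst-case inflation exponents fill the range below $1/2$.

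The triangulations are adversarial and have large shape constants, so the results do not show that the meshes used by Wang et al. (2025) are affected. The lower bound does not cover growing buffers, data-driven penalties, or the degree $d=6$ used in their imaging analysis. Extending it to higher degrees would require a replacement for Lemma 2.

## Supplementary Materials

### S1. Proof of Theorem 1

By (A1) and (A4), the block diagonal matrix $\boldsymbol\Gamma=E\mathbf G/(nh^3)$ has its eigenvalues in a fixed interval $[c_\Gamma,C_\Gamma]\subset(0,\infty)$. Since $nh^3/\log n\to\infty$, Bernstein's inequality and a union bound show that, with probability tending to one, all eigenvalues of $\mathbf G$ are of order $nh^3$ and each tetrahedron contains $O(nh^3)$ observations. We work on this event.

The matrix $\mathbf M$ has $O(1)$ nonzero entries in each row and column. Both $\mathbf M$ and $\mathbf M_{\rm G}$ have spectral norm $O\{1/(nh^3)\}$, and $\mathbf P$ has spectral norm $O(h^{-1})$. Put $\tau_n=(\log n/n)^{1/2}h^{3/2}$, and note that $N^{1/2}\tau_n=o(\nu_n)$. The local normal equations and (A7) give

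$$\|\mathbf{MG}\gamma-\gamma\|_{\infty,T_j}\le C\tau_n\|\gamma\|_\infty\quad\text{if $\gamma$ agrees with a spline on }\omega_j. \tag{4}$$

Write $\xi_i=\sigma(\mathbf X_i)\varepsilon_i$. The next lemma is a standard truncation argument.

**Lemma 1.** *Let $\mathbf K$ be a square matrix that depends only on the design and has spectral norm $O\{1/(nh^3)\}$. Then $\|\mathbf K\mathbf B^\top\boldsymbol\xi\|_\infty\le C\nu_n$ with probability tending to one.*

*Proof.* Each coordinate has the form $\sum_ib_i\xi_i$, where $\max_i|b_i|$ and $\sum_ib_i^2$ are both $O\{1/(nh^3)\}$. By (A5), $n\nu_n^{2+\varsigma}\to0$. Truncating the $\xi_i$ at $1/\nu_n$ therefore changes none of them, with probability tending to one. The conditional mean of the truncated sum is at most $Cn^{1/2}(nh^3)^{-1/2}\nu_n^{1+\varsigma}=o(\nu_n)$ in absolute value. Bernstein's inequality bounds the probability of a deviation exceeding $t\nu_n$ by $2\exp\{-ct^2\log n/(1+t)\}$. Take $t$ large and sum over the $O(N)$ coordinates. ∎

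*Part (i).* Choose $s_m\in\mathcal S$ with $\|m-s_m\|_\infty=O(h^{d+1})$, and let $\mathbf e$ contain the values of $m-s_m$ at the design points. Then

$$\widehat m^{\rm D*}-s_m=\mathbf b+\mathbf M\mathbf B^\top\boldsymbol\xi,\qquad \mathbf b=\mathbf M\mathbf B^\top\mathbf e+(\mathbf{MG}-\mathbf I)s_m, \tag{5}$$

and $\|\mathbf b\|_\infty=O(h^{d+1}+\tau_n)$ by (4). Lemma 1 gives the first assertion. For the second, apply $\mathbf Q$ to (5), use Lemma 1 with $\mathbf K=\mathbf{QM}$, and note that

$$\|\mathbf{Qb}\|_{L_q}\le Ch^{3/q}\|\mathbf b\|\le CN^{1/2-1/q}\|\mathbf b\|_\infty.$$

*Part (ii).* By (B1) and (B2), we may take $s_m=\Pi m$. Then $\mathbf Q_2^\top E(\mathbf B^\top\mathbf e)=0$, so

$$\widehat m^{\rm G}-s_m=\mathbf M_{\rm G}\{\mathbf B^\top\mathbf e-E(\mathbf B^\top\mathbf e)\}-\lambda\mathbf M_{\rm G}\mathbf Ps_m+\mathbf M_{\rm G}\mathbf B^\top\boldsymbol\xi.$$

The first two terms have Euclidean norms $O_P\{n^{1/2}h^{d+1}/(nh^3)\}$ and $O(N^{1/2}\tau_n)$, both $o_P(\nu_n)$. Lemma 1 handles the third term.

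It remains to bound $\mathbf Q$. On coefficient vectors, $\Pi$ is the $\boldsymbol\Gamma$-orthogonal projector onto $\mathcal S$, so $\Pi\boldsymbol\Gamma^{-1}(\mathbf Q-\mathbf I)=0$. With $\mathbf T=\Pi(\mathbf I-c_\Gamma\boldsymbol\Gamma^{-1})$, this reads $\mathbf Q=\mathbf{TQ}+c_\Gamma\Pi\boldsymbol\Gamma^{-1}$. The $\boldsymbol\Gamma$-norm of $\mathbf T$ is at most $\rho=1-c_\Gamma/C_\Gamma<1$. Hence

$$\mathbf Q=c_\Gamma\sum_{i\ge0}\mathbf T^i\,\Pi\,\boldsymbol\Gamma^{-1}.$$

By (B2), the norm of $\mathbf T^i$ as an operator in the supremum norm is at most $\min(A^i,CN^{1/2}\rho^i)$, for a constant $A\ge2$. Splitting the sum at $i=\log N/(4\log A)$ bounds the norm of $\mathbf Q$ by $CN^{1/2-\kappa_0}$. Apply this bound to $\mathbf b$ in (5). ∎

### S2. Proof of Proposition 1

The *jump* of a spline across a face is the difference of its two adjacent polynomial pieces. Part (a) of the next lemma is known (Alfeld 1984; Floater and Hu 2020).

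**Lemma 2.** *Let $r=1$ and $d\le3$.*

*(a) A four-way split does not change the spline space.*

*(b) For any set of interior faces of a tetrahedral partition $\triangle^0$, there is a partition of the same domain whose splines are exactly the splines on $\triangle^0$ with zero jump across those faces. It is obtained by splitting each tetrahedron at its incenter, and then replacing the two tetrahedra at each chosen face by seven.*

*Proof.* It suffices to treat cubics, since they include the quadratics. The jump across a face $F$ has the form $l_F^2g_F$, where $l_F$ and $g_F$ are affine and $l_F=0$ defines the plane of $F$. Suitably oriented jumps sum to zero around an interior edge. We use three facts about pairwise distinct planes through a line.

- **(F1)** A cubic divisible by both $l_1^2$ and $l_2^2$ is zero.
- **(F2)** At a point of the edge, the Hessian of the jump relation gives $\sum_Fg_F\nabla l_F\nabla l_F^\top=0$. These rank-one matrices are linearly independent for up to three distinct planes. In particular, if exactly three faces meet at the edge, each $g_F$ vanishes on it.
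- **(F3)** If $b_1l_1^3+b_2l_2^3$ is divisible by $l_3^2$, then $b_1=b_2=0$. Indeed, after scaling we may write $l_3=y$ and $l_i=x+e_iy$ with $e_1\ne e_2$, which gives $b_1+b_2=b_1e_1+b_2e_2=0$.

If $g_F$ vanishes on two edges of $F$, the jump is a multiple of $l_F^3$. In a four-way split, this holds for every interior face by (F2). Then (F3) proves (a).

For (b), label a chosen face $123$ and the adjacent incenters $4$ and $5$. The segment $45$ crosses the face between the two points of tangency, and thus in its interior. The convex bipyramid can therefore be divided into $1245$, $1345$, and $2345$.

Move an interior point of the triangle $145$ slightly along the ray away from vertex $3$. This gives a point $0$ inside $1245$ such that the segment $03$ crosses $145$. Replace $1245$ and $1345$ by

$$0124,\quad0125,\quad0245,\quad0134,\quad0135,\quad0345.$$

Together with $2345$, these seven tetrahedra fill the bipyramid and leave its boundary unchanged. We show that every $C^1$ cubic spline on them is one polynomial.

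1. Exactly three faces meet at each of the edges $02$, $03$, and $45$. By (F2), the corresponding $g_F$ vanish on those edges.
2. The faces at $04$ are $014$, $024$, $034$, and $045$. At the point $0$, we have $g_{024}=g_{034}=0$, and the planes $014$ and $045$ are distinct. By (F2), $g_{045}$ vanishes at $0$, and hence on the whole face $045$.
3. The planes $014$, $024$, and $034$ are distinct, because $0$ is not in the plane $234$. By (F2), their $g_F$ vanish on $04$. The same argument applies at $05$.
4. The jumps across $024$, $025$, $034$, and $035$ are now multiples of cubes. By (F3), all jumps around $02$ and $03$ vanish.
5. Fact (F1), applied around $04$, $05$, and then $45$, removes the remaining jumps.

A spline on the new partition is thus a spline on the incenter refinement with zero jump across the chosen faces. By (a), it is a spline on $\triangle^0$. The converse is immediate. ∎

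**Identification of the space.** By Lemma 2, $\mathcal S$ consists of the splines on $\triangle^0$ with zero jump across the erased faces. It therefore contains $\mathcal U+\mathcal V$.

Conversely, let $s\in\mathcal S$, and let $F$ be a face of $\mathcal K'$ that meets the open cube. Consider an interior edge of $\triangle^0$ running through the relative interior of $F$. By general position, nonzero jumps around this edge occur only on $F$ and on at most one face of $\mathcal K$. By (F1), the jumps on the two adjacent parts of $F$ agree. Hence $s$ has a single jump polynomial across $F$.

These polynomials sum to zero around each edge of $\mathcal K'$ in the open cube, since no such edge lies in the plane of a face of $\mathcal K$. The cube is simply connected, so they are the jumps of a spline $v$ on $\mathcal K'$ restricted to the cube. The jumps across passive faces vanish. Thus $v$ is one polynomial on each $B_j$ and one polynomial outside $\bigcup_j\widetilde B_j$. Subtracting the latter makes $v\in\mathcal V$. Then $s-v$ has jumps only on faces of $\mathcal K$, so it belongs to $\mathcal U$.

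In the rest of this section, constants do not depend on $\delta$. If $s=u+v$ with $u\in\mathcal U$ and $v\in\mathcal V$, then $u=s$ outside a set of volume $O(\delta^2)$ in each cell. Consequently,

$$\|u\|_{\infty,\square_k}\le C\int_{\square_k}|u|\le C\|s\|_{\infty,\square_k}+C\delta^2\|u\|_{\infty,\square_k}.$$

For small $\delta$, this yields

$$\|u\|_{\infty,\square_k}+\|v\|_{\infty,\square_k}\le C\|s\|_{\infty,\square_k}, \tag{6}$$

so the sum is direct. Nodal interpolation in $\mathcal U$ and Taylor's theorem give (B1).

**The least squares projector.** We use a form of the decay estimate of Demko, Moss, and Smith (1984).

**Lemma 3.** *Let the indices of a symmetric matrix $\mathbf A$ be attached to points of $\mathbb R^3$, with at most $K$ in any unit cube. Suppose that its spectrum lies in $[1/K,K]$, and that its entries vanish for points more than $K$ apart. Then the absolute row sums of $\mathbf A^{-1}$ are bounded in terms of $K$.*

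*Proof.* In the expansion $\mathbf A^{-1}=K^{-1}\sum_{i\ge0}(\mathbf I-\mathbf A/K)^i$, the $i$th power has spectral norm at most $(1-K^{-2})^i$ and $O\{(i+1)^3\}$ nonzero entries in each row. ∎

For $P\in\mathcal P_d$, let $E_jP\in\mathcal V$ have the nodal data of $P$ on $B_j$ and zero nodal data elsewhere. Then $\|E_jP\|_\infty\le C\|P\|_{\infty,D_j}$. Let $\mathcal V_0$ be spanned by the fine nodal basis functions whose nodes lie in the interior of some $\widetilde B_j$ but outside $B_j$. Every $v\in\mathcal V$ can be written uniquely as $\sum_jE_jP_j+v_0$ with $v_0\in\mathcal V_0$, where $P_j$ is its polynomial on $B_j$.

Write $\Pi_{\mathcal U}$, $\Pi_{\mathcal V}$, and $\Pi_{\mathcal V_0}$ for the $L_2$ projectors with weight $f(\cdot/L)$. Lemma 3 applies to the Gram matrix of any subset of a nodal basis, after the grid is scaled to unit size. Therefore

$$\|\Pi_{\mathcal U}g\|_\infty\le C\max_k\int_{\square_k}|g|,\qquad \|\Pi_{\mathcal V_0}g\|_\infty\le C\|g\|_\infty. \tag{7}$$

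Let $v=\Pi_{\mathcal V}g$, with polynomials $P_j$. The projection acts separately on the disjoint sets $\widetilde B_j$, so

$$c\,\delta^2L_j^3\|P_j\|^2_{\infty,D_j}\le\int_{B_j}P_j^2\le C\int_{\widetilde B_j}g^2\le C\delta^2L_j^3\|g\|_\infty^2.$$

For the first inequality, sum $P_j(k+x)^2$ over those $k$ for which $k$ and $k+(1,0,0)$ belong to $I_j$. For bounded $x$ and large $L_j$, convergence of Riemann sums on $\mathcal P_d$ bounds this sum below by $cL_j^3\|P_j\|^2_{\infty,D_j}$. Then integrate $x$ over one bar, whose volume is of order $\delta^2$.

Since $v=\sum_jE_jP_j+\Pi_{\mathcal V_0}(g-\sum_jE_jP_j)$, we obtain $\|\Pi_{\mathcal V}g\|_\infty\le C\|g\|_\infty$.

Finally, write $\Pi g=u+v$. The normal equations give $u=\Pi_{\mathcal U}(g-v)$ and $v=\Pi_{\mathcal V}(g-u)$. By (7) and the last bound,

$$\|u\|_\infty\le C\|g\|_\infty+C\delta^2\|v\|_\infty,\qquad \|v\|_\infty\le C\|g\|_\infty+C\|u\|_\infty.$$

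For small $\delta$, these inequalities prove (B2). ∎

### S3. Proof of Proposition 2

The number $\delta$ is now fixed. Constants $c$ and $C$ are independent of $w$, $j$, and $L$. Constants $C_w$ may depend on $w$.

**Step 1: Norms and local bases.** For $s\in\mathcal S$, Markov's inequality on $\triangle^0$ gives $\|\nabla s\|_{\infty,\square_k}\le C\|s\|_{\infty,\square_k}$. Thus, on the cluster at $x_{k,i}$, the spline differs from $s(x_{k,i})$ by at most $C\|s\|_{\infty,\square_k}/w$. The number of other tetrahedra in the cell is bounded independently of $w$. Hence

$$\|s\|^2_{\square_k}\asymp\|s\|^2_{\infty,\square_k}+w\sum_is(x_{k,i})^2, \tag{8}$$

uniformly in $w$. The sum is absent in cells without clusters.

Let $\mathcal S_0=\mathcal U\oplus\mathcal V_0$, and let $\{\varphi_\iota\}$ be the union of the two nodal bases. Each $\varphi_\iota$ vanishes beyond $\ell_\infty$ distance $1/3$ from its node. Every $s\in\mathcal S$ has a unique expansion $\sum_jE_jP_j+\sum_\iota b_\iota\varphi_\iota$. By (6) and Markov's inequality,

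$$|b_\iota|\le C\|s\|_{\square_k}\quad\text{if the node of $\varphi_\iota$ lies in }\square_k. \tag{9}$$

The Euclidean Gram matrix of $\{\varphi_\iota\}$ therefore satisfies Lemma 3. Thus the Euclidean projector $\mathbf Q_0$ onto $\mathcal S_0$ obeys

$$\|\mathbf Q_0g\|_\infty\le C_w\|g\|_\infty. \tag{10}$$

**Step 2: Profiles.** Define the *profile* $\mathbf y=(y_0,\dots,y_J)$ of $s$ by

$$y_j(x)=a^{-j}P_j(x+z_j),$$

and set $y_{-1}=y_{J+1}=0$. The profile vanishes exactly when $s\in\mathcal S_0$.

For a polynomial $y=\sum_\mu y^{[\mu]}x^\mu$, put $|y|_j=\sum_\mu|y^{[\mu]}|L_j^{|\mu|}$. For $0\le j\le J$ and large $L$, Riemann sums give $\sum_{k\in I_j}y(k)^2\asymp L_j^3|y|_j^2$ on $\mathcal P_d$. Define

$$e_j(\mathbf y)=|y_j|_j^2+|y_{j-1}|_j^2+w\,1\{1\le j\le J\}\,|y_j-y_{j-1}|_j^2.$$

Write $s=u+v$, and let $k\in I_j$ with $1\le j\le J$. The points $x_{k,i}$ lie on a segment on which $u$ is one polynomial. By (3),

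$$\sum_ic_i\,s(x_{k,i})=v(x_{k,0})-a\,v(x_{k,1})=a^j(y_j-y_{j-1})(k).$$

Also, for $k\in I_j$ and $0\le j\le J$, (6) bounds $a^j|y_j(k)|$ and $a^j|y_{j-1}(k)|$ by $C\|s\|_{\infty,\square_k}$. Summing (8) over $I_j$ and using $a^{2j}L_j^3=L^3$, we find

$$\|s\|^2_{D_j\setminus D_{j+1}}\ge cL^3e_j(\mathbf y),\qquad 0\le j\le J. \tag{11}$$

Every profile can be realized at a comparable cost. For each cell with clusters, choose a polynomial in $\mathcal P_d$ that equals $1$ at $x_{k,1}$ and $0$ at $x_{k,2},\dots,x_{k,d+1}$, using translates of one polynomial for each parity. By (3), its value at $x_{k,0}$ is $a$. Let $\chi_k\in\mathcal U$ have its nodal data on the middle cube of $\square_k$ and zero data elsewhere. Then $\chi_k$ is supported in $\square_k$.

Given $\mathbf y$, put $P_j=a^jy_j(\cdot-z_j)$ and

$$\psi_{\mathbf y}=\sum_{j=0}^JE_jP_j-\sum_{j=1}^J\sum_{k\in I_j}a^{j-1}y_{j-1}(k)\chi_k.$$

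This spline has profile $\mathbf y$ and vanishes on $D_{J+2}$. In a cell of $I_j$ with clusters, it equals $a^j(y_j-y_{j-1})(k)$ at $x_{k,0}$ and vanishes at the other $x_{k,i}$. By (8),

$$\|\psi_{\mathbf y}\|^2_{\square_k}\le C\,8^je_j(\mathbf y),\qquad k\in I_j,\quad 0\le j\le J+1. \tag{12}$$

**Step 3: An energy inequality.** Let $\gamma$ vanish on $[0,2L/3]^3$, and let $s=\mathbf Q\gamma$ have profile $\mathbf y$. Put $\mathcal E_j=L^{-3}\|s\|_{D_j}^2$. We claim that, for large $L$,

$$\mathcal E_{j+1}\le C_1\sqrt w\,|y_j|_j^2+\tfrac14\mathcal E_j,\qquad 0\le j<J, \tag{13}$$

where $C_1$ does not depend on $w$. The proof is a cutoff comparison of the kind used for Caccioppoli inequalities.

Define $\mathbf y'$ by $y_i'=y_i$ for $i\le j$, and $y_i'=\{1-(i-j)/\sqrt w\}_+\,y_j$ for $j<i\le J$. Among the terms $e_i(\mathbf y')$ with $i>j$, at most $\sqrt w+1$ are nonzero, and each is at most $3|y_j|_j^2$. By (12),

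$$\|\psi_{\mathbf y'}\|^2_{D_{j+1}}\le CL^3\sqrt w\,|y_j|_j^2. \tag{14}$$

Outside $D_{j+1}$, we have $\psi_{\mathbf y'}=\psi_{\mathbf y}$.

Expand $s-\psi_{\mathbf y}\in\mathcal S_0$ in the basis $\{\varphi_\iota\}$. For an integer $R$ with $L_{j+1}<R\le L_{j+1}+\sqrt{L_j}$, let $s_R$ be the sum of the terms whose supports are not contained in $[0,R]^3$. Put $s'=\psi_{\mathbf y'}+s_R$. The spline $s'-s$ is supported in $[0,R]^3$, where $\gamma$ vanishes. Thus $\langle s,s'-s\rangle=\langle\gamma,s'-s\rangle=0$, and the Cauchy–Schwarz inequality gives

$$\|s\|_{[0,R]^3}\le\|s'\|_{[0,R]^3}. \tag{15}$$

By (11) and (12), $\|\psi_{\mathbf y}\|^2_{\square_k}\le C8^j\mathcal E_j$ for $k\in I_j$. The set $[0,R]^3\setminus D_{j+1}$ contains $O(L_j^{5/2})$ cells, so

$$\|\psi_{\mathbf y'}\|^2_{[0,R]^3\setminus D_{j+1}}\le CL^3L_j^{-1/2}\mathcal E_j.$$

By (9), $\|s_R\|^2_{[0,R]^3}$ is at most $C_w$ times the sum of $\|s-\psi_{\mathbf y}\|^2_{\square_k}$ over the cells with $|k|_\infty\in\{R-1,R\}$. The corresponding sum over all of $I_j$ is at most $CL^3\mathcal E_j$. Averaging over $R$ therefore gives a choice for which

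$$\|s_R\|^2_{[0,R]^3}\le C_wL^3L_j^{-1/2}\mathcal E_j.$$

Insert these two bounds and (14) into (15). Since $L_j\ge p\to\infty$, inequality (13) follows.

**Step 4: A bounded input.** Write $y_0(s)$ for the first component of the profile of $s$. Let $\phi$ minimize $\|s\|$ over the splines with $y_0(s)\equiv1$. Comparison with the profile $y_i=(1-i/\sqrt w)_+$ gives

$$\|\phi\|^2\le CL^3\sqrt w.$$

Moreover, $\phi$ is orthogonal to every spline with $y_0=0$.

Let $\mathcal O=D_0\setminus[0,3L/4]^3$. For $y\in\mathcal P_d$, define

$$\Psi y=(\mathbf I-\mathbf Q_0)E_0\{y(\cdot-z_0)\},\qquad g_y=1_{\mathcal O}\,\Psi y.$$

Then $y_0(\Psi y)=y$, and $\|\Psi y\|_\infty\le C_w|y|_0$ by (10). The argument for (11), applied to the cells of $\mathcal O$, gives $\|g_y\|^2\ge cL^3|y|_0^2$.

Let $s\in\mathcal S$. By (11), the spline $s-\Psi y_0(s)$ has norm at most $C_w\|s\|$. On $\mathcal O$ it is a combination of the $\varphi_\iota$ alone, because its polynomial on $B_0$ is zero and no other $\widetilde B_j$ meets $\mathcal O$. The basis functions supported in $\mathcal O$ are orthogonal to $g_y$, since $\Psi y\perp\mathcal S_0$. Only $O(L^2)$ basis functions straddle the inner boundary of $\mathcal O$. Hence (9) and the Cauchy–Schwarz inequality give

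$$|\langle g_y,s\rangle-\langle g_y,g_{y_0(s)}\rangle|\le C_wL\,|y|_0\,\|s\|. \tag{16}$$

The functional $y'\mapsto\langle\phi,\Psi y'\rangle$ is bounded by $C_wL^3|y'|_0$. By the lower bound on $\|g_y\|$, there is therefore $y\in\mathcal P_d$ with $|y|_0\le C_w$ such that

$$\langle g_y,g_{y'}\rangle=\langle\phi,\Psi y'\rangle\quad\text{for all }y'\in\mathcal P_d.$$

Set $g_L=g_y$, which is bounded uniformly in $L$. Since $\langle\phi,s\rangle=\langle\phi,\Psi y_0(s)\rangle$, (16) shows that $|\langle g_L-\phi,s\rangle|\le C_wL\|s\|$ for all $s\in\mathcal S$. Equivalently,

$$\|\mathbf Qg_L-\phi\|\le C_wL. \tag{17}$$

**Step 5: Propagation.** Let $\gamma$ be as in Proposition 2. Let $s=\mathbf Q\gamma$ have profile $\mathbf y$, and put $\alpha_j=y_j(0)$. By (17), $\|s-\phi\|\le2c_*L^{3/2}$ for large $L$. For small $c_*$, (11) then gives $|y_0-1|_0\le1/4$, and we also have $\mathcal E_0\le C\sqrt w$. Thus, for some $K\ge16C_1$ independent of $w$, the conditions

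$$\alpha_j>0,\qquad |y_j-\alpha_j|_j\le\alpha_j,\qquad \mathcal E_j\le K\sqrt w\,\alpha_j^2 \tag{18}$$

hold at $j=0$.

Fix $\theta\in(0,1/4]$ with $1-\theta\ge2^{-\kappa}$. Suppose that (18) holds at some $j<J$. Then $|y_j|_j\le2\alpha_j$, so (13) gives $\mathcal E_{j+1}\le(K/2)\sqrt w\,\alpha_j^2$. By (11),

$$|y_{j+1}-y_j|_{j+1}\le C\sqrt K\,w^{-1/4}\alpha_j\le\theta\alpha_j,$$

where the last inequality fixes our choice of $w$. Hence $\alpha_{j+1}\ge(1-\theta)\alpha_j$, and in particular $\alpha_{j+1}^2\ge\alpha_j^2/2$.

The norm of a polynomial without constant term is at least halved in passing from $|\cdot|_j$ to $|\cdot|_{j+1}$. Therefore

$$|y_{j+1}-\alpha_{j+1}|_{j+1}\le(1/2+\theta)\alpha_j\le\alpha_{j+1}.$$

This proves (18) at $j+1$. By induction, $\alpha_J\ge\frac34(1-\theta)^J$.

Some $k\in I_J$ satisfies $|y_J(k)|\ge c\alpha_J$. By (6),

$$\|s\|_\infty\ge c\,a^J\alpha_J\ge c\,2^{J(3/2-\kappa)}\ge c\{L/(2p)\}^{3/2-\kappa}.$$

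Since $p=\log_2L$ and $N\le C_wL^3$, this exceeds $N^{(1-\kappa)/2}$ for large $L$. ∎

### S4. Proofs of Theorem 2 and Corollary 1

Rescale to the unit cube, and let constants depend on $w$ from now on. Proposition 1 gives (B1) and (B2).

*Theorem 2(i).* For each tetrahedron $T$, let $\zeta_T$ be the product of its barycentric coordinates raised to the power $d+2$, extended by zero. Let $P_T\in\mathcal P_d$ solve

$$\int_T(\zeta_TP_T-g_L)\,P\,f=0\quad\text{for all }P\in\mathcal P_d.$$

By (A1) and equivalence of norms on $\mathcal P_d$, the solution exists and $\|P_T\|_{\infty,T}\le C$. Define

$$m_n=c_mh^{d+1}\sum_T\zeta_TP_T.$$

This function is $C^{d+1}$, and $\|m_n\|_\infty\le Ch^{d+1}$. By Markov's inequality, it belongs to $\mathcal M$ for a small constant $c_m>0$.

Let $\mathbf m_n$ contain its values at the design points, and put $\gamma=\mathbf M\mathbf B^\top\mathbf m_n/(c_mh^{d+1})$. Since $m_n$ vanishes on $[0,3/4]^3$ and $\ell$ is fixed, $\gamma$ vanishes on $[0,2/3]^3$ for large $n$. The moment equations give

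$$\gamma=\mathbf{MG}g_L+\mathbf{MZ},$$

where $\mathbf Z$ is a sum of $n$ independent centered vectors of bounded norm. Thus

$$\|\mathbf{MZ}\|=O_P\{n^{1/2}/(nh^3)\}=o_P(L^{3/2}).$$

By (4), $\mathbf{MG}g_L-g_L$ is $O(\tau_n)$ except on the $O(L^2)$ tetrahedra whose subregions cross the inner boundary of $\mathcal O$. On those tetrahedra it is $O(1)$. Hence $\|\gamma-g_L\|=o_P(L^{3/2})$.

Proposition 2 now shows that, with probability tending to one,

$$\|\mathbf{QM}\mathbf B^\top\mathbf m_n\|_\infty\ge c_mN^{(1-\kappa)/2}h^{d+1}. \tag{19}$$

Every piecewise polynomial $g$ satisfies $\|g\|_{L_q}\ge ch^{3/q}\|g\|_\infty$. Combining this with (19), Lemma 1, and the bound on $\|m_n\|_\infty$ proves (i).

*Theorem 2(ii).* Let $S_k$ be independent symmetric signs, and put

$$m=\tfrac12\sum_{k\ge k_0}S_kk^{-2}m_{2^k}\in\mathcal M,$$

where $k_0$ is large. Take $n=2^k$, and hold the design, the errors, and the other signs fixed. Reversing $S_k$ changes $\widehat m^{\rm D}-m$ by $\pm k^{-2}(\mathbf{QM}\mathbf B^\top\mathbf m_n-m_n)$. On the event (19), and for large $k$, this change has supremum norm at least $2N^{1/2-\kappa}h^{d+1}$. At least one of the two signs then gives an error of at least $N^{1/2-\kappa}h^{d+1}$.

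Averaged over the signs, the probability in (ii) is therefore at least $1/2-o(1)$ along $n=2^k$. By the reverse Fatou lemma, its upper limit is at least $1/2$ for some fixed sequence of signs. ∎

*Corollary 1.* Let $\varphi$ be a nodal basis function of $\mathcal U$, normalized so that $\|\varphi\|=1$. Write

$$\langle\varphi,\widehat m^{\rm D}\rangle=\varphi^\top\mathbf M\mathbf B^\top\mathbf Y=\sum_ib_iY_i.$$

By (4), $\sum_ib_i\varphi(\mathbf X_i)=1+o(1)$, while $\sum_i\varphi(\mathbf X_i)^2\le Cnh^3$. Hence $\sum_ib_i^2\ge c/(nh^3)$. Given the design, $\langle\varphi,\widehat m^{\rm D}\rangle$ is thus normal with variance at least $c/(nh^3)$. Its absolute value is at most $C\|\widehat m^{\rm D}\|_\infty$. With probability tending to one, therefore,

$$\|\widehat m^{\rm D}-m_n\|_\infty\ge\nu_n/\log n-Ch^{d+1}. \tag{20}$$

Put $A_n=N^{1/2-\kappa}h^{d+1}$. Use Theorem 2(i) when $A_n\ge\nu_n\log n$, and use (20) otherwise. In both cases, with probability tending to one, the error is at least $c\max(A_n,\nu_n)/\log^2n$. Moreover,

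$$\max(A_n,\nu_n)\ge cN^{-\kappa}\max\{h^{d-1/2},(nh^3)^{-1/2}\}\ge c\,n^{-\beta-\eta\kappa}.$$

Since $\eta<1$, the lower bound follows. The converse is Theorem 1(i) with $q=\infty$ and $h\asymp n^{-1/(2d+2)}$. ∎
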